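\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{\bf Boundary stresses and solvability for mixed and frictional problems
governed by the $r$-Laplacian in Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $r$-Laplace equation, $1<r<\infty$, in a bounded Lipschitz domain of any
dimension. The solution vanishes on a closed part $\Gamma_1$ of the boundary and obeys a
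Neumann condition or a monotone friction law on the rest. First, for an arbitrary
$\Gamma_1$, we prove that the nontangential maximal function of the stress is in weak
$L^1$ and that all the boundary conditions hold pointwise almost everywhere. Next, if
$\Gamma_1$ satisfies a measure density condition, we prove unique solvability with data
and maximal stress in $L^s$, for $1<s<s_0$. No regularity of the edge of $\Gamma_1$ is
needed. For smooth domains and Lipschitz edges we obtain the sharp value $s_0=r/(r-1)$.
Finally, we apply the results to an antiplane contact model for materials of Hencky type,
for which the multipliers and the reactions converge strongly under perturbations of the data.
\end{abstract}

\section{Introduction}

In most contact problems the body is clamped on one part of its boundary, loaded on another
and subject to friction on a third. A variational formulation yields a displacement of
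finite energy, whose boundary traction is only a distribution. The mechanical laws,
however, concern the stress at points of the boundary. One would like to know whether this
stress exists, and how strongly it can concentrate at the edge of the clamped part.

Matei and Sofonea \cite{MS} studied such a problem for the $r$-Laplace operator, as a model
of antiplane frictional contact for Hencky materials. They took the loads and the Lagrange
multiplier in $L^{r'}$, where $r'=r/(r-1)$, and obtained strong convergence of the
displacements and weak convergence of the multipliers under perturbations of the data. The
boundary values of the stress, and the reaction of the clamped part, lie outside their
framework. Our purpose is to construct and estimate them, for a problem which contains that
model.

Let $\Omega\subset\R^d$ have boundary $\Gamma$ and outward normal $\nu$, and put
$A(\xi)=|\xi|^{r-2}\xi$.

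\begin{problem}\label{P}
Find $u:\Omega\to\R$ and $\lambda:\Gamma\setminus\Gamma_1\to\R$ such that
\begin{align}
\operatorname{div}A(\nabla u)&=0 &&\text{in }\Omega,\label{p1}\\
u&=0 &&\text{on }\Gamma_1,\label{p2}\\
A(\nabla u)\cdot\nu&=f-\lambda,\quad \lambda\in\partial\Psi(\cdot,u)
 &&\text{on }\Gamma\setminus\Gamma_1.\label{p3}
\end{align}
\end{problem}

For $\Psi=0$ this is the mixed, or Zaremba, problem, and $\Psi(P,\tau)=\vartheta(P)|\tau|$
gives the Tresca law. The first two assumptions below are in force throughout.

\begin{assumption}\label{A1}
$1<r<\infty$, $d\ge2$, $\Omega$ is a bounded Lipschitz domain, and $\Gamma_1\subset\Gamma$
is a closed set of positive surface measure.
\end{assumption}

\begin{assumption}\label{A2}
$\Psi:\Gamma\times\R\to\R$ is measurable in its first argument. For $P\in\Gamma$, the
function $\Psi(P,\cdot)$ is convex, vanishes at $0$ and is $\vartheta(P)$-Lipschitz. The
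data $f$ and $\vartheta$ vanish on $\Gamma_1$.
\end{assumption}

\begin{assumption}\label{A3}
There is $\kappa>0$ such that $|\Gamma_1\cap B(P,R)|\ge\kappa R^{d-1}$ for all
$P\in\Gamma_1$ and $0<R\le1$, where $|\cdot|$ is the surface measure.
\end{assumption}

\begin{assumption}\label{A4}
Near each of its points, $\Gamma$ is the graph of a $C^{1,1}$ function of
$x\in\R^{d-1}$, and $\Gamma_1$ is there either empty, or the whole graph, or given by
$x_1\le\psi(x_2,\dots,x_{d-1})$ with $\psi$ Lipschitz (a constant if $d=2$).
\end{assumption}

Assumption \ref{A4} implies Assumption \ref{A3}. Let
$X=\{v\in W^{1,r}(\Omega): v=0\text{ a.e. on }\Gamma_1\}$. If
$f,\vartheta\in L^{r'}(\Gamma)$, a \emph{weak solution} is a pair
$(u,\lambda)\in X\times L^{r'}(\Gamma)$ with $\lambda\in\partial\Psi(\cdot,u)$ a.e. and
\begin{equation}\label{weak}
\int_\Omega A(\nabla u)\cdot\nabla v+\int_\Gamma\lambda v=\int_\Gamma fv
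\qquad\text{for all }v\in X.
\end{equation}
There is exactly one, see Proposition \ref{pen}. A \emph{strong solution} is an
$r$-harmonic function $u$, that is, a solution of \eqref{p1}, such that $u$ and $\nabla u$
have nontangential limits a.e. on $\Gamma$ and these limits satisfy
\eqref{p2}--\eqref{p3} a.e. We measure the stress by
\[
\cN u(P)=\sup\{|\nabla u(Y)|^{r-1}: Y\in\Omega,\ |Y-P|\le\alpha_0\dist(Y,\Gamma)\},
\qquad P\in\Gamma,
\]
where $\alpha_0$ is any fixed, sufficiently large aperture. The main results are the following.

\begin{theorem}\label{T1}
Let $f,\vartheta\in L^{r'}(\Gamma)$. The weak solution of Problem \ref{P} is a strong
solution, and
\[
\sup_{\ell>0}\ \ell\,|\{\cN u>\ell\}|\le C\,\big\||f|+\vartheta\big\|_{L^1(\Gamma)},
\]
where $C$ depends only on $r$, $\Omega$ and $\alpha_0$, and not on $\Gamma_1$.
\end{theorem}

\begin{theorem}\label{T2}
Under Assumption \ref{A3} there is $s_0=s_0(r,\Omega,\kappa)\in(1,r']$ with the following
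property. If $1<s<s_0$ and $f,\vartheta\in L^s(\Gamma)$, then Problem \ref{P} has a strong
solution such that
\begin{equation}\label{main}
\|\cN u\|_{L^s(\Gamma)}\le C\,\big\||f|+\vartheta\big\|_{L^s(\Gamma)},
\end{equation}
with $C$ independent of $f$, $\vartheta$ and $\Psi$. It is the only strong solution with
$\cN u\in L^1(\Gamma)$. Under Assumption \ref{A4} one can take $s_0=r'$.
\end{theorem}

In Section \ref{s5} we show that \eqref{main} can fail for $s=r'$ under Assumption
\ref{A4}, and for every $s>1$ without Assumption \ref{A3}. As in \cite{MS}, the problem is
scalar and the datum on $\Gamma_1$ is zero.

For $r=2$, estimates of the type \eqref{main} for the Neumann problem are due to Jerison
and Kenig \cite{JK} and to Dahlberg and Kenig \cite{DK}. The mixed problem is harder,
because the exponent given by the Rellich identity is not available even in smooth domains.
It was posed in \cite[Problem 3.2.15]{K} and solved, for $s$ near $1$, by Ott and Brown
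\cite{OB} for Lipschitz edges, and by Taylor, Ott and Brown \cite{TOB} for more general sets
$\Gamma_1$ satisfying an interior corkscrew condition. Further linear results are in
\cite{DL,DU}. The proofs in \cite{OB,TOB} superpose solutions with atomic data, which is
impossible when $r\ne2$. In that case, higher integrability of $\nabla u$ in $\Omega$ is
known for the Zaremba problem \cite{BL}, and a Rellich identity is used in \cite{Br}. The
closest nonlinear result is that of Lewis and Nystr\"om \cite{LN}, who estimated $\cN u$ for
positive solutions vanishing on a whole surface ball. We know of no earlier estimate of
$\cN u$ for the mixed problem with $r\neq2$.

The proof has two parts. In Sections \ref{s2} and \ref{s3} we consider a solution whose
traction is merely a measure, and estimate it on each level set of the maximal function of
that measure. An obstacle problem takes the place of harmonic measure, and a sum of
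approximate Rellich inequalities takes the place of superposition. In Section \ref{s4} we
show that the reaction of $\Gamma_1$ is always a measure, and that it belongs to $L^s$
under Assumption \ref{A3}. Section \ref{s5} contains the contact model and the two
counterexamples.

Several devices are borrowed. Variations by localized translations come from Savar\'e
\cite{Sa1,Sa2}, the test functions for measure data from Boccardo and Gallou\"et \cite{BG},
and the $L^1$ contraction from Brezis and Strauss \cite{BS}. The logarithmic test function
is Moser's. In Proposition \ref{react} we reprove a reverse H\"older inequality of
\cite{LN}, use it in the manner of Bennewitz and Lewis \cite{BeL}, and conclude by the
real-variable method of Caffarelli and Peral \cite{CP} and Shen \cite{Sh}.

\section{Local bounds}\label{s2}

Put $n=d-1$ and $F(\xi)=|\xi|^r/r$. Distances in $\R^n$ are measured in the maximum norm,
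$Q(x,R)$ is the open cube of centre $x$ and half-side $R$, and $M$ is the Hardy--Littlewood
maximal operator. Given an $L$-Lipschitz function $\varphi:\R^n\to\R$, we label the point
$(x,\varphi(x)+t)$ by $(x,t)$ and write
\[
T(x,R)=Q(x,R)\times(0,R),\qquad Q_R=Q(0,R),\qquad T_R=T(0,R).
\]
This labelling is bi-Lipschitz and preserves volume. The symbol $\nabla$ always means the
Euclidean gradient, and $\partial_t=\partial_d$. A function of $x$ is also regarded as a
function on the box, constant in $t$. In this section constants depend on $d$, $r$, $L$,
unless we say otherwise.

A \emph{test function} in a box is an element of $W^{1,r}$ which vanishes near the top and
the lateral sides. We say that $u$ has \emph{traction} $\mu$, a finite signed measure on
the bottom, if $\int A(\nabla u)\cdot\nabla z=\int z\,d\mu$ for all Lipschitz test functions
$z$. If $u\in W^{1,r}$, it follows by approximation and truncation that
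$|\int A(\nabla u)\cdot\nabla z|\le\|\mu\|\,\|z\|_\infty$ for all bounded test functions.
The same terminology is used in $\Omega$, with no restriction on the support of $z$.

We use two groups of classical facts.

\smallskip\noindent
(F1) An $r$-harmonic function is of class $C^1$. For every $p>0$ and every ball $B$ of
radius $R$ in its domain, $\sup_{B/2}|\nabla u|$ is bounded by a constant times the $L^p$
mean on $B$ of $|\nabla u|$, and also by a constant times that of $|u-c|/R$, for any $c\in\R$.
The gradient satisfies the corresponding H\"older estimate \cite{Di,To}.

\smallskip\noindent
(F2) In the variables $(x,t)$ the equation has measurable coefficients and the same growth.
Hence we have the comparison principle, Caccioppoli's inequality, the local bound for
subsolutions by $L^p$ means ($p>0$), the weak Harnack inequality for supersolutions, and
the Harnack and H\"older estimates for solutions \cite[Chapters 3 and 6]{HKM}. By even
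reflection in $t$, the H\"older estimate holds up to the bottom if $\mu=0$, and the
estimates for subsolutions do so if $\mu\le0$.

\smallskip
If $0\le\zeta\le1$ is Lipschitz and $V=U+\zeta(\widetilde U-U)$, convexity gives
\begin{equation}\label{conv}
F(\nabla V)\le\zeta F(\nabla\widetilde U)+(1-\zeta)F(\nabla U)
 +(\widetilde U-U)\,A(\nabla V)\cdot\nabla\zeta .
\end{equation}
We begin with the Rellich field $\cR(\xi)=F(\xi)e_d-\xi_dA(\xi)$.

\begin{proposition}\label{rel}
$(i)$ If $u$ is $r$-harmonic, then $\operatorname{div}\cR(\nabla u)=0$ in distributions.

$(ii)$ Let $v\in W^{1,r}(T_6)$ have zero traction, and let $0\le\zeta\le1$ be Lipschitz
with support in $\overline{Q_5}\times[0,2]$. Then, for $0<\tau\le1$,
\[
\frac1\tau\int_{\{t<\tau\}}\zeta F(\nabla v)\le C\int_{T_6}|\nabla v|^r,\qquad
\limsup_{\tau\to0}\frac1\tau\int_{\{t<\tau\}}\zeta F(\nabla v)
\le-\int\cR(\nabla v)\cdot\nabla\zeta,
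\]
where $C$ depends also on the Lipschitz constant of $\zeta$.
\end{proposition}

\begin{proof}
For $(ii)$, use \eqref{conv} with $U=v$ and $\widetilde U(x,t)=v(x,t+\tau)$. Since the
traction vanishes, $\int F(\nabla V)\ge\int F(\nabla v)$. Therefore
\[
\int_{\{t<\tau\}}\zeta F(\nabla v)\le
\int_{\{t>\tau\}}\big(\zeta(x,t-\tau)-\zeta(x,t)\big)F(\nabla v)
+\int(\widetilde U-v)A(\nabla V)\cdot\nabla\zeta .
\]
After division by $\tau$ the right side is at most $C\int_{T_6}|\nabla v|^r$. It tends to
$-\int\cR(\nabla v)\cdot\nabla\zeta$, because $(\widetilde U-v)/\tau\to\partial_tv$ and
$\nabla V\to\nabla v$ in $L^r$. For $(i)$, make the same computation with $\zeta$ compactly
supported in the domain of $u$ and with both signs of $\tau$.
\end{proof}

\begin{proposition}\label{obs}
Let $g\in W^{1,r}(Q_4)$. Let $U\in W^{1,r}(T_4)$ satisfy $U\ge g$, have trace $g$ on $Q_4$,
and minimize $\int F(\nabla\,\cdot)$ among the functions $\ge g$ with the same boundary
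values. Then there is $h\ge0$ such that
\[
\int_{Q_3}h^{r'}\le C\mathcal E,\qquad
\mathcal E:=\int_{Q_4}|\nabla g|^r+\int_{T_4}|\nabla U|^r,
\]
and
\begin{equation}\label{flux}
\int A(\nabla U)\cdot\nabla z\ge-\int_{Q_3}h\,z(x,0)\,dx
\quad\text{for all test functions $z\ge0$ in $T_3$.}
\end{equation}
\end{proposition}

\begin{proof}
For small $\tau>0$ put $\widetilde U(x,t)=U(x,t-\tau)$ if $t>\tau$, and $\widetilde U=g$
otherwise. Let $\zeta$ be a cutoff equal to $1$ on $T_3$ and to $0$ outside $T_{7/2}$. Since
$g$ does not depend on $t$, the function $V=U+\zeta(\widetilde U-U)$ is a competitor. Thus
$\int A(\nabla U)\cdot\nabla(V-U)\ge0$, and \eqref{conv} yields
\[
\int_{T_4}\big[F(\nabla V)-F(\nabla U)-A(\nabla U)\cdot\nabla(V-U)\big]\le C\tau\mathcal E .
\]
The integrand is nonnegative. On $Q_3\times(0,\tau)$, where $V=g$, it is at least
$c|\nabla U|^r-C|\nabla g|^r$. Hence $\int_{Q_3\times(0,\tau)}|\nabla U|^r\le C\tau\mathcal E$.
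It follows that $h_\tau=\tau^{-1}\int_0^\tau|\nabla U|^{r-1}|\nabla t|\,dt$ has, along a
sequence $\tau\to0$, a weak limit $h$ in $L^{r'}(Q_3)$ with the stated bound.

As $U$ is a supersolution, $\int A(\nabla U)\cdot\nabla\big(z\min(t/\tau,1)\big)\ge0$.
Moreover,
\[
\tau^{-1}\int_{\{t<\tau\}}|z(x,t)-z(x,0)|^r\le\tau^{r-1}\int|\nabla z|^r\to0 .
\]
Passing to the limit we obtain \eqref{flux}.
\end{proof}

We shall use the following observation three times. Let $U\in W^{1,r}(T_3)$ and $b>0$.
Suppose that $\int_{T_3}|\nabla U_-|^r\le b^r$, and that
$\int A(\nabla U)\cdot\nabla z\ge-b^{r-1}\|z\|_\infty$ for all bounded test functions
$z\ge0$. Taking $z=\zeta^r(b+U_+)^{1-r}$, with a cutoff $\zeta$ equal to $1$ on $T_2$, and
applying Young's inequality on $\{U>0\}$, we find
\begin{equation}\label{log}
\int_{T_2}\big|\nabla\log(1+U_+/b)\big|^r\le C .
\end{equation}

The next estimate requires only an upper bound for the trace.

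\begin{proposition}\label{bar}
Let $u\in W^{1,r}(T_4)$ be $r$-harmonic, with trace at most $g\in W^{1,r}(Q_4)$. Then
$H(x)=\sup_{0<t<1/4}(u(x,t)-g(x))_+/t$ satisfies
\[
\int_{Q_2}H^r\le C\int_{Q_4}|\nabla g|^r+C\int_{T_4}|\nabla u|^r .
\]
\end{proposition}

\begin{proof}
Let $U$ minimize the energy among the functions $\ge g$ with the boundary values of
$\max(u,g)$. Its energy is at most that of $\max(u,g)$, and $U\ge u$ by comparison. Take
$h$ from Proposition \ref{obs}, and extend $h$ and $\nabla g$ by zero. Fix $q$ with
$\max(1,r-1)<q<r$, so close to $r$ that $W^{1,q}(Q_4)\subset L^p(Q_4)$ for
$p=q/(q-r+1)$. Note that $p>r$ and $p'=q/(r-1)$. By the maximal theorem it suffices to
prove that $H(x_0)\le C\beta$ whenever $x_0\in Q_2$ is a Lebesgue point of $g$ and
\[
\beta^q>M\big(|\nabla g|^q+h^{p'}\big)(x_0).
\]

Fix $t_0<1/4$. Translate and dilate, preserving gradients, so that $(x_0,t_0)$ becomes
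$(0,1)$, and subtract from $u$, $U$, $g$ the mean of $g$ on the new cube $Q_4$. Now
\eqref{flux} holds in $T_4$, and the Sobolev--Poincar\'e inequality and the choice of $\beta$ give
\[
|g(0)|+\|g\|_{L^p(Q_4)}\le C\beta,\qquad\|h\|_{L^{p'}(Q_4)}\le C\beta^{r-1}.
\]
Since $U_-\le|g|$, the choice $z=\zeta^rU_-$ in \eqref{flux} shows that
$\int_{T_3}|\nabla U_-|^r\le C\beta^r$. So \eqref{log} holds with $b=C\beta$. The trace of
$\log(1+U_+/b)$ is at most $|g|/b$, and therefore $\int_{T_2}\log(1+U_+/b)\le C$. In
particular, $\operatorname{ess\,inf}_SU\le C\beta$ for $S=Q_1\times(1/2,3/2)$.

On the other hand, $U_-$ is a subsolution bounded by $|g|$, so that $U\ge-C_1\beta$ on
$Q_2\times(1/4,2)$. The weak Harnack inequality for $U+C_1\beta$ gives
$\|U_+\|_{L^\varepsilon(S)}\le C\beta$ for some $\varepsilon>0$. As $u_+\le U_+$ is a
subsolution, $u(0,1)\le C\beta$. Hence $u(0,1)-g(0)\le C\beta$, as required.
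\end{proof}

We turn to tractions which are measures. Fix, once and for all, a small $\theta>0$ and then
$\gamma\in(r-1,r)$ close to $r-1$, such that
\[
\sigma:=(1+\theta)(r-1)<\min(r,\sigma^*),\qquad
\frac{(1+\theta)\gamma}{r-\gamma}\le\sigma^*,\qquad\text{where }
\sigma^*:=\frac{d\,(r-1-\theta)}{d-1}.
\]
For $u\in W^{1,r}(T_8)$ with traction $\mu$ we put
\[
a(u)=\inf_{c\in\R}\|u-c\|_{L^\sigma(T_8)},\qquad b(u)=|\mu|(Q_8)^{1/(r-1)} .
\]

\begin{proposition}\label{comp}
$(i)$ $\|\nabla u\|_{L^\gamma(T_7)}\le C(a(u)+b(u))$.

$(ii)$ Let $u_k$ be such functions above $L$-Lipschitz graphs $\varphi_k$, with
$\varphi_k(0)=0$, $a(u_k)\le1$ and $b(u_k)\to0$. After subtracting constants and passing to
a subsequence, $\varphi_k\to\varphi$ locally uniformly, $(u_k,\nabla u_k)\to(v,\nabla v)$
locally uniformly in $T_8$, and $|u_k|^\sigma$ is uniformly integrable on $T_7$. The limit
has zero traction in $T_6$ and, for some $\alpha=\alpha(d,r,L)>0$,
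\begin{equation}\label{lim}
\|v\|_{W^{1,r}(T_6)}+\|v\|_{C^\alpha(\overline{T_5})}\le C .
\end{equation}
\end{proposition}

\begin{proof}
Let $G\in C^1(\R)$ be odd and bounded, with $G'$ positive and bounded. Testing with
$\zeta^rG(u)$ we obtain
\begin{equation}\label{cac}
\int\zeta^rG'(u)|\nabla u|^r\le C\int|\nabla\zeta|^r|G(u)|^rG'(u)^{1-r}
+2\|G\|_\infty\|\mu\| .
\end{equation}
By homogeneity we may assume $\|u\|_{L^\sigma(T_8)}\le1$ and $b(u)\le1$. The choice
$G'(\tau)=(1+|\tau|)^{-1-\theta}$ gives $\int_{T_7}|\nabla u|^r(1+|u|)^{-1-\theta}\le C$.
Sobolev's inequality for $(1+|u|)^{(r-1-\theta)/r}$ then bounds $u$ in $L^{\sigma^*}(T_7)$.
Part $(i)$ follows by H\"older's inequality and the choice of $\gamma$.

These bounds and (F1) give the convergences in $(ii)$, and the uniform integrability of
$|u_k|^\sigma$ and $A(\nabla u_k)$ on $T_7$. For $\sigma\le p\le r$ and $K\ge1$ take
\[
G'(\tau)=\min\{(1+|\tau|)^{p-r},\,K(1+|\tau|)^{-1-\theta}\}.
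\]
Then $|G|^r(G')^{1-r}$ is bounded both by $C_K(1+|\tau|)^\sigma$ and by $C(1+|\tau|)^p$,
with $C$ independent of $K$. Letting $k\to\infty$ in \eqref{cac}, and then $K\to\infty$, we get
\[
\int\zeta^r(1+|v|)^{p-r}|\nabla v|^r\le C\int|\nabla\zeta|^r(1+|v|)^p
\]
for cutoffs $\zeta$ in $T_7$. Thus a bound for $v$ in $L^p$ yields a bound in $L^{pd/(d-1)}$
on a smaller box. Starting from $p=\sigma$, we reach $p=r$ in finitely many steps, and
this bounds $v$ in $W^{1,r}(T_6)$. Passing to the limit with test functions which are
smooth in $\R^d$, we see that $v$ has zero traction. The H\"older bound follows from (F2).
\end{proof}

We can now prove an approximate Rellich inequality, which involves only the total mass of
the traction. Let $\rho$ be a $\frac1{100}$-Lipschitz function on $\R^n$ with $\rho(0)=1$.
Let $0\le\zeta\le1$ be a $C_0$-Lipschitz function of $x$, supported in $\overline{Q_4}$, with
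$\zeta\ge1/C_0$ on $Q_2$. Put $\chi(t)=\min(1,(2-t)_+)$. For $0<\eta<1/4$ set
$u^\eta(x)=u(x,\eta\rho(x))$ and
\[
\omega(u)=\osc_{Q_2}u^\eta+\Big(\int_{Q_2}\int_0^{\eta\rho}|u-u^\eta|^\sigma\Big)^{1/\sigma},
\qquad
\Phi(u)=-\int_{\{t>\eta\rho\}}\cR(\nabla u)\cdot\nabla(\zeta\chi).
\]

\begin{proposition}\label{one}
For every $\varepsilon>0$ there are positive constants $\eta$, $K$, $K'$, depending only on
$\varepsilon,d,r,L,C_0$, such that
\[
\omega(u)^r\le K\,\Phi(u)+\varepsilon\,a(u)^r+K'\,b(u)^r .
\]
\end{proposition}

\begin{proof}
Consider first any $v$ which has zero traction and satisfies \eqref{lim}. Let $v_0$ be its
trace. Comparing $v_0$ with its means on cubes of size $\delta$, and using Poincar\'e's
inequality, we have
\[
\omega(v)\le C\eta^\alpha+\osc_{Q_2}v_0
\le C\eta^\alpha+C\delta^\alpha+C_\delta\|\nabla v_0\|_{L^r(Q_2)}.
\]
The averages $\tau^{-1}\int_0^\tau v\,dt$ converge to $v_0$. So the second inequality of
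Proposition \ref{rel}$(ii)$ gives
\[
c\int_{Q_2}|\nabla v_0|^r\le-\int\cR(\nabla v)\cdot\nabla(\zeta\chi)
\le\Phi(v)+C\int_{Q_4\times(0,2\eta)}|\nabla v|^r\le\Phi(v)+C\eta .
\]
In the last step we used the first inequality of Proposition \ref{rel}$(ii)$, with a cutoff
equal to $1$ on $Q_4\times(0,1)$. Choosing first $\delta$, which determines $K$, and then
$\eta$, we obtain
\begin{equation}\label{hom}
\omega(v)^r\le K\Phi(v)+\varepsilon/2
\end{equation}
for all such $v$ and all admissible $\varphi,\rho,\zeta$.

Suppose that the conclusion fails for these $\eta$, $K$ and for each $K'=k\in\mathbb N$,
with data $u_k,\varphi_k,\rho_k,\zeta_k$. By (F1), $\omega^r+|\Phi|\le C_\eta a^r$. Hence we
may normalize $a(u_k)=1$, and then $b(u_k)\to0$. Apply Proposition \ref{comp}$(ii)$, and
assume also that $\rho_k$ and $\zeta_k$ converge uniformly on $Q_8$. Uniform integrability
gives $\omega(u_k)\to\omega(v)$. The fields $\cR(\nabla u_k)1_{\{t>\eta\rho_k\}}$ converge
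in $L^1(Q_4\times(0,2))$ and the gradients $\nabla(\zeta_k\chi)$ converge weakly$^*$ in
$L^\infty$, so $\Phi(u_k)\to\Phi(v)$. Thus $\omega(v)^r\ge K\Phi(v)+\varepsilon$, contrary
to \eqref{hom}.
\end{proof}

\section{Level sets and nontangential limits}\label{s3}

After a dilation we may cover $\Gamma$ by the parts over $Q_1$ of finitely many rotated
Lipschitz graphs, for each of which
$\Omega\cap\{x\in Q_{10},\,|t|<10\}=T_{10}$. We call them charts. The aperture $\alpha_0$ is
taken so large that the cones contain the vertical segments $0<t\le1$ over $Q_9$. From now
on constants may depend on $\Omega$.

For a function $u$ with traction $\mu$ and for $P\in\Gamma$ we define
\[
\cC u(P)=\sup_{R>0}\Big(R^{-d}\int_{\Omega\cap B(P,R)}|\nabla u|^\gamma\Big)^{1/\gamma},
\qquad
D(P)=\sup_{R>0}\Big(\frac{|\mu|(B(P,R))}{R^{n}}\Big)^{1/(r-1)} .
\]
By (F1), $\cN u\le C(\cC u)^{r-1}$.

\begin{theorem}\label{T3}
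Let $u\in W^{1,r}(\Omega)$ have traction $\mu$. Then, for every $\ell>0$,
\begin{equation}\label{level}
\int_{\{D\le\ell\}}(\cC u)^r\le C\int_\Gamma\min(D,\ell)^r .
\end{equation}
Consequently, $\ell\,|\{(\cC u)^{r-1}>\ell\}|\le C\|\mu\|$. If $\mu$ has a density in
$L^s(\Gamma)$, $1<s<r'$, then $\|(\cC u)^{r-1}\|_{L^s}\le C_s\|\mu\|_{L^s}$.
\end{theorem}

\begin{proof}
Write $\mathcal G=\{D\le\ell\}$ and $\mathcal B=\int_\Gamma\min(D,\ell)^r$. We may assume
that $\mathcal G\neq\emptyset$ and $\mu\ne0$. The argument has four steps.

\setcounter{step}{0}
\begin{step}We truncate at a variable scale.\end{step}

Let $I=\inf_c\|u-c\|_{L^\sigma(\Omega)}$. We claim that $I\le C\|\mu\|^{1/(r-1)}$. Indeed,
assume that $\|\mu\|=1$ and that $0$ is a median of $u$. Then \eqref{cac}, written in
$\Omega$ with $\zeta=1$, bounds the gradients of $(1+u_\pm)^{(r-1-\theta)/r}$ in $L^r$, and
the Sobolev--Poincar\'e inequality proves the claim. Since $D\ge c\|\mu\|^{1/(r-1)}$
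everywhere and $\mathcal G\ne\emptyset$, it follows that $I^r\le C\mathcal B$.

For $0<\tau\le c_1$ put $\rho=\tau+c_1\min(\dist(\cdot,\mathcal G),1)$. Here $c_1$ is so
small that, on each of the graphs, $\rho$ is a $\frac1{100}$-Lipschitz function of $x$,
bounded by $\frac1{50}$. Define
\[
O(P,R)=\frac1R\inf_c\Big(R^{-d}\int_{\Omega\cap B(P,R)}|u-c|^\sigma\Big)^{1/\sigma},
\quad
u^\sharp_\rho(P)=\sup_{R\ge\rho(P)}O(P,R),\quad J=\int_\Gamma(u^\sharp_\rho)^r .
\]
As $\rho\ge\tau$, the number $J$ is finite. We shall prove that $J\le C\mathcal B$, uniformly
in $\tau$.

\begin{step}We sum the approximate Rellich inequalities in a chart.\end{step}

Choose a maximal family of points $x_j\in\R^n$ such that the cubes $Q(x_j,\rho_j/4)$ are
disjoint, where $\rho_j=\rho(x_j)$. The cubes $Q(x_j,\rho_j)$ cover $\R^n$, and the cubes
$Q(x_j,8\rho_j)$ have bounded overlap. There are nonnegative partitions of unity
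$\{\xi_j\}$ and $\{\zeta_j\}$, with Lipschitz constants at most $C_0/\rho_j$, such that
$\xi_j$ is supported in $Q(x_j,2\rho_j)$, $\zeta_j$ is supported in $Q(x_j,4\rho_j)$, and
$\zeta_j\ge1/C_0$ on $Q(x_j,2\rho_j)$. Here $C_0=C_0(d)$.

Fix $\varepsilon>0$. For $x_j\in Q_6$ apply Proposition \ref{one}, with the cutoff
$\zeta_j$, to the dilation of $u$ which preserves gradients and takes $T(x_j,8\rho_j)$ to
$T_8$. Denote the resulting quantities by $\omega_j,\Phi_j,a_j,b_j$. On $Q(x_j,\rho_j)$ we
have $a_j\le Cu^\sharp_\rho$ and $b_j\le CD$. Also $b_j\le C\ell$, since the point $(x_j,0)$
is within $C\rho_j$ of $\mathcal G$. Hence
\[
\sum\rho_j^na_j^r\le CJ,\qquad\sum\rho_j^nb_j^r\le C\mathcal B .
\]
By Proposition \ref{rel}$(i)$ we may replace $\chi(t/\rho_j)$ by $\chi(t)$ in the
definition of $\Phi_j$, so that
\[
\rho_j^n\Phi_j=-\int_{\{t>\eta\rho\}}\cR(\nabla u)\cdot\nabla\big(\zeta_j(x)\chi(t)\big).
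\]
Let $0\le\Theta\le1$ be a fixed Lipschitz function, equal to $1$ on $Q_5$ and to $0$ off
$Q_6$. Since $\sum\nabla\zeta_j=0$, the gradient of $\sum\Theta(x_j)\zeta_j$ is bounded by
a constant. Thus the terms $\Phi_j$ cancel up to a volume integral:
\[
\sum\Theta(x_j)\rho_j^n\Phi_j\le CE,\qquad E:=\int_{Q_7}\int_{\eta\rho}^7|\nabla u|^r .
\]
For $W=\sum_{x_j\in Q_5}\omega_j1_{Q(x_j,2\rho_j)}$ we conclude that
\begin{equation}\label{W}
\int W^r\le C\varepsilon J+C_\varepsilon(\mathcal B+E).
\end{equation}
Here and in the next step, $C$ does not depend on $\varepsilon$ or $\eta$.

\begin{step}We use barriers above the graph $t=\eta\rho$.\end{step}

Let $c_j^+$ and $c_j^-$ be the supremum and the infimum of $u^\eta(x)=u(x,\eta\rho(x))$ on
$Q(x_j,2\rho_j)$, and put $g^\pm=\sum c_j^\pm\xi_j$ on $Q_4$. Since
$\nabla g^\pm=\sum(c_j^\pm-u^\eta)\nabla\xi_j$, we have
\[
g^-\le u^\eta\le g^+,\qquad g^+-g^-\le C\rho W,\qquad|\nabla g^\pm|\le CW .
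\]
Apply Proposition \ref{bar} to $(u,g^+)$ and $(-u,-g^-)$ above the graph
$\varphi+\eta\rho$, whose Lipschitz constant is at most $L+1$. We obtain $H\ge0$ with
$\int_{Q_2}H^r\le C\int W^r+CE$ such that, for a.e. $x\in Q_2$,
\[
|u(x,t)-g^+(x)|\le C\rho(x)W(x)+
\begin{cases}tH(x),&\eta\rho(x)<t<1/4,\\ |u(x,t)-u^\eta(x)|,&0<t\le\eta\rho(x).\end{cases}
\]
Let $x\in Q_1$ and $\rho(x)\le R\le1/20$. Then $\rho\le2R$ on $Q(x,R)$. The cubes
$Q(x_j,\rho_j)$ which meet $Q(x,R)$ have $\rho_j\le2R$ and lie in $Q(x,5R)$. Summing over
them we find
\[
\int_{Q(x,R)}\int_0^{\eta\rho}|u-u^\eta|^\sigma\le\sum\rho_j^{d+\sigma}\omega_j^\sigma
\le CR^{1+\sigma}\int_{Q(x,5R)}W^\sigma .
\]
Put $\bar\sigma=\max(\sigma,1)<r$. With Poincar\'e's inequality for $g^+$, these estimates give
\[
\frac1R\inf_c\Big(R^{-d}\int_{T(x,R)}|u-c|^\sigma\Big)^{1/\sigma}
\le C\,M\big((H+W)^{\bar\sigma}1_{Q_2}\big)(x)^{1/\bar\sigma}.
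\]
For $P=(x,0)$ and small $R$ we have $\Omega\cap B(P,R)\subset T(x,CR)$, while
$O(P,R)\le CI$ for the other values of $R$. The maximal theorem and \eqref{W} therefore yield
\begin{equation}\label{chart}
\int_{Q_1}(u^\sharp_\rho)^r\le C\varepsilon J+C_\varepsilon(\mathcal B+E).
\end{equation}

\begin{step}We absorb the error terms.\end{step}

Let $x\in Q_7$ and $0<\delta<1$. By (F1), $|\nabla u(x,t)|\le C_\eta u^\sharp_\rho(x,0)$ if
$\eta\rho(x)<t<\delta$, and $|\nabla u(x,t)|\le C_\delta I$ if $\delta\le t<7$. Thus
$E\le C_\eta\delta J+C_\delta\mathcal B$. Sum \eqref{chart} over the charts, and choose
first $\varepsilon$ and then $\delta$ small. Since $J<\infty$, we get $J\le C\mathcal B$.

On $\mathcal G$ we have $\rho=\tau$. Letting $\tau\to0$ we obtain
$\int_{\mathcal G}\sup_{R>0}O(\cdot,R)^r\le C\mathcal B$. Proposition \ref{comp}$(i)$,
rescaled, shows that $\cC u\le C\big(\sup_RO(\cdot,R)+D\big)$; for large radii one uses also
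a finite covering, (F1) and $I\le CD$. This proves \eqref{level}.

It follows that $|\{\cC u>\ell\}|\le C\ell^{-r}\int_\Gamma\min(D,\ell)^r$ for all $\ell>0$.
As $|\{D>\ell\}|\le C\ell^{1-r}\|\mu\|$, the right side is at most $C\ell^{1-r}\|\mu\|$.
Integration against $\ell^{q-1}d\ell$ gives $\|\cC u\|_{L^q}\le C\|D\|_{L^q}$ for $0<q<r$.
We take $q=s(r-1)$ and use the maximal theorem.
\end{proof}

The following Fatou theorem does not require finite energy.

\begin{proposition}\label{fat}
Let $u$ be $r$-harmonic in $\Omega$, with $\cC u<\infty$ a.e. and with traction $\mu$. Then
$u$ and $\nabla u$ have nontangential limits a.e., and $A(\nabla u)\cdot\nu$ is the density
of the absolutely continuous part of $\mu$.
\end{proposition}

\begin{proof}
In a chart let $S_k=\{x\in Q_1:\cC u(x,0)\le k\}$. By (F1), $\nabla u$ is bounded in every
cone with vertex in $S_k$, so $u$ has a nontangential limit $u_0$ there. Moreover
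$|\nabla u(y,t)|\le Ck$ if $|y-x|<t<5$ and $x\in S_k$. Joining two vertices through their
cones, we see that $u_0$ is Lipschitz on $S_k$.

Almost every $x_0\in S_k$ is a density point of $S_k$ at which $\varphi$ and a Lipschitz
extension of $u_0|_{S_k}$ are differentiable, and at which
$|\mu-h_0\,dx|(Q(x_0,R))=o(R^n)$, where $h_0=(d\mu/dx)(x_0)$. Fix such a point, let $P$ be
the corresponding point of $\Gamma$, and put $u_R(Y)=(u(P+RY)-u_0(x_0))/R$. As $R\to0$ the
domains converge to a half-space $\Pi=\{t>0\}$, where $t$ is now a linear function. Each
compact subset of $\Pi$ is eventually covered by the rescaled cones with vertices in $S_k$.
Hence every sequence $R\to0$ has a subsequence along which $u_R\to v$ in
$C^1_{\rm loc}(\Pi)$, where $v$ is $r$-harmonic and
\begin{equation}\label{blow}
|\nabla v|\le Ck,\qquad v(x,0)=\nabla u_0(x_0)\cdot x,\qquad
\int_\Pi A(\nabla v)\cdot\nabla z=h_0\int z(x,0)\,dx
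\end{equation}
for $z\in C_c^\infty(\R^d)$. For the last identity, note that $\nabla u_R$ is bounded in
$L^\gamma$ on bounded sets, and $\gamma>r-1$.

Let $l_c=\nabla u_0(x_0)\cdot x+ct$ and $c^*=\sup_\Pi(v-l_0)/t$. Choose points $(x_i,t_i)$
approaching this supremum, and rescale $v$ about $(x_i,0)$ by the factor $t_i$. A
subsequence converges to a function $w\le l_{c^*}$ which satisfies \eqref{blow} and touches
$l_{c^*}$ at $(0,1)$. The contact set is open in $\Pi$. Indeed, if $\nabla l_{c^*}\ne0$, then
$l_{c^*}-w$ solves a uniformly elliptic linear equation near a contact point. Otherwise it is
$r$-harmonic. In both cases Harnack's inequality applies. Thus $w=l_{c^*}$, and
\[
A(\nabla l_{c^*})\cdot(\nabla\varphi(x_0),-1)=h_0 .
\]
By strict monotonicity of $A$, this equation has only one solution $c^*$. The same argument
applies to the infimum of $(v-l_0)/t$. Therefore $v=l_{c^*}$, whatever the subsequence. So
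$\nabla u_R\to\nabla l_{c^*}$ locally uniformly in $\Pi$, which is the assertion.
\end{proof}

\section{Solvability and convergence}\label{s4}

We first show that the reaction of the clamped part is a measure.

\begin{proposition}\label{pen}
Let $f,\vartheta\in L^{r'}(\Gamma)$. Problem \ref{P} has a unique weak solution, and its
traction is $(f-\lambda)\,d\Gamma-m$ for a finite measure $m$ on $\Gamma_1$. Consider two
sets of data such that $(\Psi_1-\Psi_2)(P,\cdot)$ is $e(P)$-Lipschitz. Then, for every Lipschitz
$\zeta\ge0$,
\begin{equation}\label{kato}
\int_\Gamma\zeta|\lambda_1-\lambda_2|+\int\zeta\,d|m_1-m_2|
\le\int_\Gamma\zeta\big(|f_1-f_2|+2e\big)
+\int_\Omega|A(\nabla u_1)-A(\nabla u_2)|\,|\nabla\zeta| .
\end{equation}
If $\Psi_1=\Psi_2=0$ and $f_1\le f_2$, then $u_1\le u_2$ and $m_1\le m_2$.
\end{proposition}

\begin{proof}
A weak solution minimizes the strictly convex functional
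$\int_\Omega F(\nabla u)+\int_\Gamma(\Psi(\cdot,u)-fu)$ on $X$, so $u$ is unique. Since
$\Gamma\setminus\Gamma_1$ is open, \eqref{weak} determines $\lambda$.

Let $\Psi^\varepsilon$ be the mollification of $\Psi$ in its second argument, plus
$1_{\Gamma_1}|\tau|^r/(r\varepsilon)$, and let $\beta^\varepsilon=\partial_\tau\Psi^\varepsilon$.
Let $u^\varepsilon$ minimize the corresponding functional on $W^{1,r}(\Omega)$. As
$\varepsilon\to0$ these functions converge weakly to the minimizer $u$ on $X$, with
convergence of $\int F(\nabla u^\varepsilon)$, hence strongly. The traction of
$u^\varepsilon$ is $f-\beta^\varepsilon(u^\varepsilon)$.

For two sets of data, test the difference of the equations with $\zeta$ times a
nondecreasing Lipschitz approximation of $\operatorname{sign}(u_1^\varepsilon-u_2^\varepsilon)$.
Since $\beta_1^\varepsilon$ is nondecreasing and $|\beta_1^\varepsilon-\beta_2^\varepsilon|\le e$,
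\[
\operatorname{sign}(u_1^\varepsilon-u_2^\varepsilon)
\big(\beta_1^\varepsilon(u_1^\varepsilon)-\beta_2^\varepsilon(u_2^\varepsilon)\big)
\ge|\beta_1^\varepsilon(u_1^\varepsilon)-\beta_2^\varepsilon(u_2^\varepsilon)|-2e .
\]
This gives \eqref{kato} for the regularized problems. Comparison with zero data shows that
$\beta^\varepsilon(u^\varepsilon)$ is bounded in $L^1(\Gamma)$. Along a subsequence, its
restriction to $\Gamma_1$ converges weakly$^*$ to a measure $m$. The remaining part is
bounded by $\vartheta$ and converges weakly in $L^{r'}$ to some $\lambda$. We may assume
that the traces converge a.e. Then the pointwise cluster values of this part lie in the
interval $\partial\Psi(\cdot,u)$, and hence so does $\lambda$. This proves existence, and
\eqref{kato} follows by lower semicontinuity. For the last assertion, testing with
$(u_1^\varepsilon-u_2^\varepsilon)_+$ gives $u_1^\varepsilon\le u_2^\varepsilon$, and so
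$\beta^\varepsilon(u_1^\varepsilon)\le\beta^\varepsilon(u_2^\varepsilon)$.
\end{proof}

When $\Psi=0$ we write $u_f$ and $m_f$ for the solution and its reaction. The map
$f\mapsto m_f$ is odd and order preserving, and $\|m_{f_1}-m_{f_2}\|\le\|f_1-f_2\|_{L^1}$.
For a general $\Psi$ we have $m=m_{f-\lambda}$, and therefore
\begin{equation}\label{dom}
|m|\le m_{|f|+\vartheta}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{dom}, the traction has mass at most $2\||f|+\vartheta\|_{L^1}$, and off $\Gamma_1$
it equals $(f-\lambda)\,d\Gamma$. Apply Theorem \ref{T3} and Proposition \ref{fat}. The
nontangential limit of $u$ is its trace, since the trace is the limit along almost every
vertical segment.
\end{proof}

To improve the integrability of the reaction, we compare it with the size of the solution.

\begin{proposition}\label{size}
Let $v\in W^{1,r}(T(x,8t))$ be nonnegative, with traction $-m\le0$. Suppose that its trace
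vanishes on a subset of $Q(x,t)$ of measure at least $\kappa't^n$. Then, with constants
depending also on $\kappa'$,
\[
c\Big(\frac{v(x,t)}t\Big)^{r-1}\le\frac{m(Q(x,3t))}{t^n}\le C\Big(\frac{v(x,t)}t\Big)^{r-1},
\qquad
t^{-d}\int_{T(x,4t)}|\nabla v|^r\le C\Big(\frac{v(x,t)}t\Big)^r .
\]
\end{proposition}

\begin{proof}
We may take $(x,t)=(0,1)$. Harnack chains give $v(y,\tau)\le C\tau^{-N}v(0,1)$ in $T_6$, for
some $N$. The bound for subsolutions in (F2), with $p<1/N$, then shows that
$\sup_{T_5}v\le Cv(0,1)$. Caccioppoli's inequality gives the energy bound, and testing with
a cutoff gives the upper bound for $m(Q_3)$. Next, \eqref{log} holds for $v$ whenever
$b^{r-1}>m(Q_3)$. The trace of $\log(1+v/b)$ vanishes on a set of measure $\kappa'$, so its
integral over $T_2$ is bounded. By Harnack's inequality, $v(0,1)\le Cb$.
\end{proof}

\begin{proposition}\label{react}
Under Assumption \ref{A3} there is $s_0=s_0(r,\Omega,\kappa)\in(1,r']$ such that, for
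$0\le f\in L^{r'}(\Gamma)$, the measure $m_f$ has a density $h$ with
\[
\|h\|_{L^s}\le C_s\|f\|_{L^s},\qquad1<s<s_0 .
\]
Under Assumption \ref{A4} one can take $s_0=r'$.
\end{proposition}

\begin{proof}
Write $v=u_f\ge0$, $m=m_f\ge0$ and $\Delta(P,R)=\Gamma\cap B(P,R)$. Let $h$ be the density
of the absolutely continuous part of $m$. In a chart we identify $\Gamma_1$ with its
projection and take densities with respect to $dx$.

In the first two steps we find $s_0$ and $K$ with the following property. If $R$ is small
and $f=0$ on $\Delta(P,KR)$, then $m$ is absolutely continuous on $\Delta(P,R)$ and
\begin{equation}\label{RH}
\Big(R^{-n}\int_{\Delta(P,R)}h^s\Big)^{1/s}\le C_sR^{-n}\,m(\Delta(P,KR)),\qquad 1<s<s_0 .
\end{equation}

\setcounter{step}{0}
\begin{step}We prove \eqref{RH} under Assumption \ref{A3}.\end{step}

Let $x_0\in\Gamma_1$, and suppose that $f=0$ on a cube $Q(x_0,64R)$ of a chart. We claim that
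\begin{equation}\label{half}
R^{-n}m(Q(x_0,R))\le C\Big(R^{-n}\int_{Q(x_0,R)}h^{1/2}\Big)^2 .
\end{equation}
This is trivial if $v\equiv0$. Otherwise we rescale to $x_0=0$, $R=1$, $v(0,1)=1$.
Proposition \ref{size} gives
\begin{equation}\label{norm}
c\le m(Q_3)\le C,\qquad\int_{T_4}|\nabla v|^r\le C .
\end{equation}

Let $w$ be $r$-harmonic in $T_{32}$ with boundary values $(t-16)_+$. By Harnack's inequality
and comparison, $v\ge cw\ge0$. The energy of $w$ is bounded and its trace on the top is $16$.
Hence $w\ge1$ at some point at a definite distance from $\partial T_{32}$, and so
$w(0,1/3)\ge c$. Testing with $z\min(w/\varepsilon,1)$ shows that
$\int A(\nabla w)\cdot\nabla z\le0$ for test functions $z\ge0$. By Proposition \ref{obs} with
$g=0$, the traction of $w$ is therefore $-h_w\,dx$ with $h_w\ge0$. Propositions \ref{obs} and
\ref{size} give, for every cube $Q(x,3t)\subset Q_1$,
\[
t^{-n}\int_{Q(x,3t)}h_w^{r'}\le Ct^{-d}\int_{T(x,4t)}|\nabla w|^r
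\le C\Big(t^{-n}\int_{Q(x,3t)}h_w\Big)^{r'},
\]
and also $\int_{Q_1}h_w\ge c$. A weight which satisfies a reverse H\"older inequality on all
subcubes of a cube belongs to a Muckenhoupt class $A_p$ there, with controlled $p$ and
constant \cite{CF}. Thus $h_w\ge c$ on $Q_1$, outside a set of measure at most
$\frac12|\Gamma_1\cap Q_1|$.

For a.e. $x\in\Gamma_1\cap Q_1$, Proposition \ref{size}, applied to $v$ and to $w$, yields
\[
h(x)\ge c\limsup_{t\to0}\Big(\frac{v(x,t)}t\Big)^{r-1}
\ge c\limsup_{t\to0}\Big(\frac{w(x,t)}t\Big)^{r-1}\ge c\,h_w(x).
\]
Hence $\int_{Q_1}h^{1/2}\ge c$, and \eqref{half} follows from \eqref{norm}.

Now consider an open set on which $f=0$. By \eqref{half}, $m(Q)\le C\int_Qh$ for all
sufficiently small cubes $Q$ centred at a point of $\Gamma_1$ in this set. By the
differentiation theorem for measures, $m$ has no singular part there. An arbitrary cube
$Q(y,R)$ either misses $\Gamma_1$, and then $h=0$ on it, or satisfies
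$Q(y,R)\subset Q(x_0,2R)\subset Q(y,3R)$ with $x_0\in\Gamma_1$. So $h^{1/2}$ satisfies a weak
reverse H\"older inequality with exponent $2$. Gehring's lemma, in the form with enlarged
cubes \cite[Chapter V]{Gi}, gives \eqref{RH} for some $s_0>1$. We may assume $s_0\le r'$.

\begin{step}We prove \eqref{RH} with $s_0=r'$ under Assumption \ref{A4}.\end{step}

Use the charts of Assumption \ref{A4} and keep the normalization \eqref{norm}. It suffices
to bound $\int_{Q_1}h^s$ for $s<r'$. If the whole chart is clamped, this is Proposition
\ref{obs} with $g=0$. Otherwise $\Gamma_1=\{x_1\le\psi\}$. For small $\tau>0$ the function
$\widetilde v(x,t)=v(x-\tau e_1,t)$ vanishes on $\Gamma_1$. Since $\varphi\in C^{1,1}$,
\[
\nabla\widetilde v(x,t)=(\mathrm{Id}+O(\tau))\,(\nabla v)(x-\tau e_1,t).
\]
Let $V=v+\zeta(\widetilde v-v)$, with the cutoff used in Proposition \ref{obs}. Then
$\int A(\nabla v)\cdot\nabla(V-v)=0$ by \eqref{weak}, and
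$\int F(\nabla V)-\int F(\nabla v)\le C\tau$ by \eqref{conv}. The elementary inequality
\[
F(\xi)-F(\xi')-A(\xi')\cdot(\xi-\xi')\ge c\big(|\xi|^{r/2}-|\xi'|^{r/2}\big)^2
\]
now shows that $Z=|\nabla v|^{r/2}$ satisfies
$\int_{T_3}|Z(x-\tau e_1,t)-Z(x,t)|^2\le C\tau$. Hence, on $T_2$, $Z$ is bounded in $L^2$ of
the other variables with values in $H^\beta(dx_1)$, for every $\beta<1/2$. The
one-dimensional Sobolev embedding and H\"older's inequality give
\[
\int_{T_2\cap\{|x_1-\psi|<\delta\}}|\nabla v|^r\le C_\varepsilon\delta^{1-\varepsilon}
\qquad\text{for all }\delta>0,\ 0<\varepsilon<1 .
\]
Cover $Q_1\cap\{x_1<\psi\}$ by Whitney cubes $Q(y,\delta)$, with $\delta\le1/8$ dyadic, such
that the cubes $Q(y,4\delta)$ lie in $\Gamma_1\cap Q_2$ and have bounded overlap. Those with
$\delta<1/8$ lie within $C\delta$ of the edge. Let $S_\delta$ be the union of the cubes of
size $\delta$. Then $|S_\delta|\le C\delta$, and Proposition \ref{obs} with $g=0$, rescaled to
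each cube, gives $\int_{S_\delta}h^{r'}\le C_\varepsilon\delta^{-\varepsilon}$. Therefore
$\int_{S_\delta}h^s\le C\delta^{1-(1+\varepsilon)s/r'}$, which is summable over $\delta$ if
$\varepsilon$ is small.

\begin{step}We remove the condition that $f$ vanishes.\end{step}

For a small surface ball $\Delta$, let $m^\Delta$ be the reaction corresponding to
$f1_{\Gamma\setminus K\Delta}$. Then \eqref{RH} applies to $m^\Delta$ on $\Delta$, and
\begin{equation}\label{split}
0\le m^\Delta\le m,\qquad\|m-m^\Delta\|\le\int_{K\Delta}f .
\end{equation}
Cover a compact null set $S$ by balls $\Delta$ of the same small radius, such that the balls
$K\Delta$ have bounded overlap. By \eqref{split}, $m(S)$ is at most a constant times the
integral of $f$ over an arbitrarily small neighbourhood of $S$. So $m=h\,d\Gamma$.

Fix $s<s_1<s_0$ and put $y(\ell)=\int_{\{h>\ell\}}h$. Let $\mathcal O$ be the open set on
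which the uncentred maximal function of $h$ on $\Gamma$ exceeds $\ell$. Then
$\ell|\mathcal O|\le Cy(\ell/2)$, and $\mathcal O$ has small measure if
$\ell\ge\ell_0:=C\|f\|_{L^1}$. For such $\ell$, cover $\mathcal O$ by Whitney balls
$\Delta_j$ such that the balls $K\Delta_j$ lie in $\mathcal O$, have bounded overlap, and
satisfy $m(K\Delta_j)\le C\ell|\Delta_j|$. Let $h_j$ be the density of $m^{\Delta_j}$ and let
$\Lambda>1$. Where $h>\Lambda\ell$, either $h\le2(h-h_j)$ or $\Lambda\ell<h\le2h_j$. Hence
\eqref{RH} and \eqref{split} give
\[
\int_{\Delta_j\cap\{h>\Lambda\ell\}}h\le2\int_{K\Delta_j}f+C\Lambda^{1-s_1}\ell\,|\Delta_j| .
\]
We sum over $j$ and split $f$ at the height $\Lambda^{1-s_1}\ell$, to obtain
\[
y(\Lambda\ell)\le C\Lambda^{1-s_1}y(\ell/2)+C\int_{\{f>\Lambda^{1-s_1}\ell\}}f,
\qquad\ell\ge\ell_0 .
\]
Multiply by $\ell^{s-2}$ and integrate over a bounded interval $(\ell_0,\ell_1)$. If
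$\Lambda$ is so large that $\Lambda^{s-s_1}$ is small, the first term on the right is
absorbed. Levels below $\Lambda\ell_0$ are handled by the bound $y\le\|f\|_{L^1}$. Letting
$\ell_1\to\infty$ we get $\int h^s\le C\int f^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose first that $f,\vartheta\in L^{r'}$. By \eqref{dom} and Proposition \ref{react}, the
traction of the weak solution has $L^s$ norm at most $C\||f|+\vartheta\|_{L^s}$. Theorem
\ref{T3} gives the same bound for $(\cC u)^{r-1}$, and hence \eqref{main}.

In general, multiply $f$ and $\Psi$ by the indicator of $\{|f|+\vartheta\le k\}$, and let
$(u_k,\lambda_k)$ be the weak solution. The tractions and the functions $(\cC u_k)^{r-1}$
are bounded in $L^s$. In particular, $\nabla u_k$ is bounded in $L^\gamma(\Omega)$. In a chart,
\begin{equation}\label{vert}
|u_k(x,t)-u_k(x,0)|\le Ct\,\cC u_k(x,0),\qquad0<t\le1 .
\end{equation}
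Since $u_k=0$ on $\Gamma_1$, this and (F1) bound $u_k$ locally in $\Omega$. Along a
subsequence, $u_k\to u$ in $C^1_{\rm loc}(\Omega)$, while $\lambda_k\rightharpoonup\lambda$
and the tractions converge weakly in $L^s$. As $\gamma>r-1$, the limit of the tractions is
the traction of $u$, and it equals $f-\lambda$ off $\Gamma_1$. Fatou's lemma bounds
$(\cC u)^{r-1}$ in $L^s$, so \eqref{main} holds and Proposition \ref{fat} applies. By
\eqref{vert} the boundary values of $u_k$ converge in measure to those of $u$. Thus $u=0$
a.e. on $\Gamma_1$, and $\lambda\in\partial\Psi(\cdot,u)$ as in the proof of Proposition
\ref{pen}. So $u$ is a strong solution.

For uniqueness, take smooth functions $\psi_i\ge0$ supported in the chart cylinders over
$Q_2$, with $\sum\psi_i\le1$ and with equality near $\Gamma$. Put
$\chi_\tau=1-\sum\psi_i\,\chi(t_i/\tau)$, where $t_i$ is the height in the $i$th chart. These
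functions have compact support in $\Omega$ and tend to $1$. Let $u$ be a strong solution
with $\cN u\in L^1$, and let $z$ be bounded and locally Lipschitz, with nontangential limits
a.e. Testing with $\chi_\tau z$ and using dominated convergence, we find
\begin{equation}\label{green}
\int_\Omega\chi_\tau A(\nabla u)\cdot\nabla z=-\int_\Omega zA(\nabla u)\cdot\nabla\chi_\tau
\ \longrightarrow\ \int_\Gamma z\,A(\nabla u)\cdot\nu\qquad(\tau\to0).
\end{equation}
Apply this to two such solutions, with $z=\max(-k,\min(u_1-u_2,k))$. By Fatou's lemma and
the monotonicity of $\partial\Psi$,
\[
\int_{\{|u_1-u_2|<k\}}\big(A(\nabla u_1)-A(\nabla u_2)\big)\cdot\nabla(u_1-u_2)
\le-\int_{\Gamma\setminus\Gamma_1}z(\lambda_1-\lambda_2)\le0 .
\]
As $k$ is arbitrary, $u_1-u_2$ is constant. The constant is zero by \eqref{p2}.
\end{proof}

We end the section with the dependence on the data. The loads are allowed to converge only
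weakly.

\begin{theorem}\label{T4}
Let $f_k,\vartheta_k,f,\vartheta\in L^{r'}(\Gamma)$. Suppose that $f_k\rightharpoonup f$ in
$L^{r'}$, that $f_k=f$ outside a measurable set $\Gamma_2\subset\Gamma\setminus\Gamma_1$, and
that $\Psi_k-\Psi$ is $e_k$-Lipschitz in its second argument, with $e_k\to0$ in $L^{r'}$. Then
\[
u_k\to u\ \text{ in }X,\qquad\lambda_k\to\lambda\ \text{ in }L^{r'}(\Gamma\setminus\Gamma_2),
\qquad\|m_k-m\|\to0 .
\]
Under Assumption \ref{A3}, $m_k\to m$ in $L^s(\Gamma_1)$ for $1\le s<s_0$.
\end{theorem}

\begin{proof}
We have $|\lambda_k|\le\vartheta+e_k$, so $u_k$ is bounded in $X$. The subgradient
inequalities give $(\lambda_k-\lambda)(u_k-u)\ge-e_k|u_k-u|$. Therefore
\[
\int_\Omega\big(A(\nabla u_k)-A(\nabla u)\big)\cdot\nabla(u_k-u)
\le\int_\Gamma(f_k-f)(u_k-u)+\int_\Gamma e_k|u_k-u| .
\]
The right side tends to zero by the compactness of the trace. Hence $u_k\to u$ in $X$.

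Let $S\subset\Gamma\setminus\Gamma_2$ be compact. There are Lipschitz functions
$0\le\zeta\le1$, equal to $1$ on $S$, with $\|\zeta\|_{L^r(\Gamma_2)}$ as small as we wish.
So \eqref{kato} implies that $\int_S|\lambda_k-\lambda|+|m_k-m|(S)\to0$. The choice
$S=\Gamma_1$ gives $\|m_k-m\|\to0$. Inner regularity and the bound
$|\lambda_k|\le\vartheta+e_k$ give the convergence of $\lambda_k$. The last assertion
follows by interpolation with the bounds of \eqref{dom} and Proposition \ref{react}.
\end{proof}

\section{Examples}\label{s5}

\begin{example}[Antiplane frictional contact]
In \cite[Section 4]{MS}, $\Omega$ is a smooth planar domain, $r\ge2$, and $\Gamma$ is divided
into four measurable parts. The stress is $\mu^*A(\nabla u)$, with $\mu^*>0$. The body is
clamped on $\Gamma_1$ and carries a load $f\in L^{r'}(\Gamma_2)$. The Tresca law with a
constant bound $\vartheta$ holds on $\Gamma_3$. On $\Gamma_4$ the traction is $-g\,j(u)$,
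where $g\ge0$ and $j$ is bounded, Lipschitz and nondecreasing. If $\Gamma_1$ is closed,
this is Problem \ref{P} with load $f/\mu^*$ and
\[
\mu^*\Psi(\cdot,\tau)=\vartheta|\tau|\,1_{\Gamma_3}+g\,1_{\Gamma_4}\int_0^\tau j .
\]
The multiplier of \cite{MS} is the restriction of $\mu^*\lambda$ to $\Gamma_3$.

By Theorem \ref{T1}, the stress has a boundary value a.e., the multiplier is the opposite of
its normal component, and the four boundary laws hold pointwise a.e. If $\Gamma_1$ is a finite
union of nondegenerate arcs, Theorem \ref{T2} gives $\cN u\in L^s(\Gamma)$ for every $s<r'$.

Suppose now, as in \cite{MS}, that $f_k\rightharpoonup f$ in $L^{r'}(\Gamma_2)$,
$\vartheta_k\to\vartheta$ and $g_k\to g$. The multipliers are uniformly bounded, so by
Theorem \ref{T4} they converge strongly in $L^s(\Gamma_3)$ for every $s<\infty$. When
$\Gamma_1$ is a finite union of arcs, the reactions converge in $L^s(\Gamma_1)$ for every
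$s<r'$. No inf-sup condition is used here. In fact none can hold with the multiplier space
$L^{r'}(\Gamma_3)$, since the trace into $L^r(\Gamma_3)$ is compact.
\end{example}

\begin{example}[The exponent $r'$ is not attained]
Let $\Omega\subset\{x_2>0\}$ be a smooth bounded planar domain whose boundary meets the axis
exactly in $[-1,1]\times\{0\}$, and let $\Gamma_1=[-1,0]\times\{0\}$. In polar coordinates
$(\varrho,\phi)$ there is a positive $r$-harmonic function $u=\varrho^{1-1/r}\Theta(\phi)$ in
$\{|\phi|<\pi\}$ such that $\Theta(\pi)=\Theta'(0)=0$, $\Theta'$ is bounded, and
$|\Theta'|\ge c$ near $\pi$; see \cite[Lemma 3.1]{LS} and the references there. This
function belongs to $X$ and is the weak solution of Problem \ref{P} with $\Psi=0$ and a
bounded load $f$. Assumption \ref{A4} holds, but $\cN u\ge c\varrho^{-1/r'}$ on $\Gamma_1$. Hence
$\cN u\notin L^{r'}(\Gamma)$.
\end{example}

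\begin{example}[Assumption \ref{A3} cannot be dropped]
Let $\Omega$ be a disc and $r>2$. Take pairwise disjoint closed arcs $J_0,J_1,J_2,\dots$ such
that $J_i$ shrinks to an endpoint of $J_0$ as $i\to\infty$. Let $\Psi=0$ and let $f$ be the
indicator of a further arc, disjoint from all of them. Let
$\Gamma_1=J_0\cup\bigcup_{i\ge1}I_i$, where $I_i\subset J_i$ is a closed arc with the same
midpoint $P_i$.

By comparison, $u$ is at least the solution clamped on $\bigcup_{i\ge0}J_i$, which is positive
in $\Omega$ and does not depend on the arcs $I_i$. Take a box at $P_i$, depending only on
$J_i$, whose bottom lies in $J_i$, and rescale it to $T_3$. There \eqref{log} holds for $u$
whenever $b^{r-1}>C_i\,m(I_i)$. Since $r>2$ and $u(P_i)=0$, Morrey's inequality gives
$u(0,1)\le Cb$. Hence $m(I_i)\ge c_i>0$, with $c_i$ independent of all the lengths $|I_l|$.
Choose these lengths so small that $c_i^s|I_i|^{1-s}\to\infty$ for every $s>1$. By H\"older's
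inequality, $m$ has no density in $L^s$. In view of \eqref{green}, $\cN u\notin L^s(\Gamma)$
for every $s>1$, although $f$ is bounded and Theorem \ref{T1} applies.
\end{example}

\end{document}
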